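# Left Truncation Identifies Event-Free Survival When Visits Are Event-Driven: Nonparametric Estimation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-free survival (EFS) is often studied with data in which death is dated exactly, while a nonfatal event is assessed only at visits. Kernel estimators for such data require that the event have no effect on when a participant is seen. This fails when symptoms bring patients to the clinic or keep them away. We show that a prevalent cohort can do without the assumption. If participants enroll regardless of event status, and their routine schedule is unrelated to the delay before enrollment, the left truncation time is an instrument. When routine visits are not prognostic, EFS is then identified with no assumption on visits after the event, under the same support condition that independent visits require. If routine visits are always closer together than the longest truncation time, their number and timing may also depend arbitrarily on prognosis. We construct estimators and prove that they are minimax rate optimal. With $n$ prevalent cases, $m$ incident cases and truncation times spread over $[0,v]$, the minimax error for the restricted mean of a twice differentiable EFS curve is of order $(v\sqrt n)^{-1}+\min\{m^{-1/2},(v/n)^{2/5}\}$, capped at one. For fixed $v$, incident data alone thus give no identification, prevalent data alone give rate $n^{-2/5}$, and the two together give root-$n$ inference.

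## 1 Introduction

Many studies of chronic disease measure the time from an index event to the first of a nonfatal event and death. The date of death is usually available from a registry, but the nonfatal event is detected only when the participant is examined. This combination is called component-wise censoring.

Building on Sun, Huang and Wang (2017), Eaton et al. (2022) estimated event-free survival (EFS) by multiplying an estimate of overall survival by the kernel-smoothed proportion of visits at which participants are event-free. Lu et al. (2026) extended the method to prevalent cohorts, in which death is left truncated, and to supplemental incident and death-only cohorts. They also proved asymptotic normality for the event-free restricted mean survival time (EF-RMST). These methods need no Markov assumption.

They do need visits to be independent of the disease process. Lu et al. set aside hospital diagnoses of dementia for this reason, and they name event-driven visits as an obstacle to using real-world data. Scheduled visits do not remove the difficulty, because people with dementia may stop attending. Inverse intensity weighting (Lin, Scharfstein and Rosenheck, 2004) handles dependence on the observed past, but not on an event that has yet to be detected. For that case, the literature offers joint models of disease and attendance (Finkelstein, Goggins and Schoenfeld, 2002; Lange et al., 2015; Cook and Lawless, 2021) and sensitivity analysis (Smith et al., 2022).

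In this paper, we show that the design of Lu et al. itself contains a nonparametric solution. People who enroll at different times after the index event reach the same stage of the study at different stages of disease. Comparing how often they are seen event-free, after correcting for mortality, separates disease from attendance. We prove three results.

1. EFS is identified whatever happens to visits after the event. Identification is lost if the cohort is incident, or if enrollment is restricted to the event-free (Theorem 1).
2. Explicit estimators attain the minimax rates for the EFS curve and the EF-RMST, simultaneously in both cohort sizes and in the spread of the truncation times (Theorem 2).
3. With both cohorts, the EF-RMST estimator is root-$n$ asymptotically normal, without differentiability of the EFS curve, the visit rate or the entry density (Theorem 3).

Several ingredients have precedents. The truncation time acts as a nonresponse instrument (d'Haultfœuille, 2010; Wang, Shao and Kim, 2014), although we restrict its effect only among the event-free. Elkan and Noto (2008) use a similar one-sided restriction in classification. Integrating a binary response over an independent threshold is Lewbel's (2000) special regressor device. Linking unknown sampling fractions through overlaps goes back to Vardi (1985), and inferring survival from sightings alone to Cormack (1964). To our knowledge, neither the identification result nor the minimax rates have appeared before.

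## 2 Methods

### 2.1 Prevalent cohort and supplemental cohorts

Let $D$ be the time from the index event to death, and let $T\le D$ be the time to the first of the nonfatal event and death. Taking the restriction time as the unit of time, write
$$
p(t)=P(T>t),\qquad S(t)=P(D>t),\qquad \mu=\int_0^1p(t)\,dt .
$$
The dependence between $T$ and $D$ is unrestricted.

Let $L^0$ be the time from the index event to recruitment, with support $[0,v]$, where $0<v\le1$. A person is enrolled if $D>L^0$, whether or not the nonfatal event has occurred. The entry time of an enrolled person is denoted by $L$. With residual censoring time $C_{res}$, we observe $X=\min(D,L+C_{res})$ and $\Delta=\mathbf 1\{D\le L+C_{res}\}$ for everyone enrolled, including those who never attend a visit.

There are $n$ independent prevalent cases. They may be supplemented by $m$ independent incident cases, who come from the same population, follow the same protocol and have $L=0$. Death-only cases provide only $(L,X,\Delta)$.

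### 2.2 Event times and visit schedule

The *routine schedule* $\mathcal V\subset[0,C_{res}]$ is the finite random set of times since enrollment at which a participant would be seen if he or she stayed event-free. It incorporates missed visits and unrecorded dropout. The *negative visits*, at which the participant is found event-free, are
$$
\mathcal N=\{s\in\mathcal V: L+s<T\}.
$$
From time $T$ on, visits are arbitrary. They may stop, become more frequent, or depend on $L$, $T$, $D$ and earlier findings in any way. The data are $(L,X,\Delta,\mathcal N)$ and the times of any positive visits.

Our main assumption is that, in the population,
$$
L^0\ \text{ is independent of }\ (T,D,\mathcal V,C_{res}). \tag{1}
$$
For $(T,D)$, this is the usual absence of a cohort effect. For $\mathcal V$, it says that routine visits follow the study clock. Regularity condition (A2) of Lu et al. also makes the potential visit process independent of entry time, although their main text allows the two to be dependent.

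Expectations given $L$ refer to enrolled participants, and unconditional expectations of functions of $(T,D,\mathcal V)$ refer to the population. If $Z$ is a function of $(T,\mathcal V)$ that vanishes when $T\le l$, then (1) and $T\le D$ give
$$
S(l)\,E(Z\mid L=l)=E(Z). \tag{2}
$$

To see why this helps, suppose that $\mathcal V$ is independent of $T$ and has an unknown rate $\lambda(s)$. Among those who enter at $l$, negative visits occur at rate $\lambda(s)p(l+s)/S(l)$. The death data determine $S$. Comparing two entry times at the same $s$ eliminates $\lambda(s)$ and leaves a ratio of two values of $p$.

### 2.3 Proposed estimators for prevalent cohort data

Choose windows $I_k=[a_k,b_k]$, $k=0,\dots,K$, on the study clock. Their endpoints are nondecreasing in $k$, with $I_0=\{0\}$ and $b_K\le1\le a_K+v$. Define
$$
J_k=[b_k,\,a_k+v],\qquad O_k=J_{k-1}\cap J_k=[b_k,\,a_{k-1}+v],
$$
and require each overlap $O_k$, $1\le k\le K$, to have positive length. The sets $R_k=[b_k,b_{k+1})$ for $k<K$ and $R_K=[b_K,1]$ partition $[0,1]$, and $R_k\subset J_k$. The *standard windows* have $K=\lceil3/v\rceil$ and $I_k=[(k-1)/K,k/K]$ for $k\ge1$.

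Let $V_k$ be the first routine visit in $I_k$, with $V_k=\infty$ if there is none. Put $A_k=\mathbf 1\{V_k<\infty\}$ and $\pi_k=E(A_k)$. We assume that each indicator $A_k$ is independent of $T$. The number and timing of the visits within a window may be prognostic.

For a bounded function $\phi$ that vanishes outside $J_k$, let
$$
Z_k(\phi,l)=\phi(l+V_k)\,\mathbf 1\{l+V_k<T\}.
$$
The variable $Z_k(\phi,L)$ is observed: it is determined by the first negative visit in $I_k$, and is zero if there is none. Wherever $V_k$ falls in $I_k$, the interval $[V_k,V_k+v]$ contains $J_k$. Therefore
$$
\int_0^vE\{Z_k(\phi,l)\}\,dl
=E\Big[A_k\int\phi(t)\mathbf 1\{t<T\}\,dt\Big]
=\pi_k\int\phi p. \tag{3}
$$
Integration over the entry time has removed the visit time.

Divide $[0,v]$ into $B=\lceil n^{3/4}\rceil$ equal bins. Let $\omega_i$ be $v/B$ divided by the number of prevalent entry times in the bin containing $L_i$. Let $\hat S$ be the product-limit estimator for left-truncated, right-censored death times. In view of (2), we estimate (3) by
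$$
\hat\theta_k(\phi)=\sum_{i=1}^n\omega_i\,\hat S(L_i)\,Z_{ik}(\phi,L_i).
$$
Adjacent windows both see the EFS curve on their overlap, which suggests
$$
\hat\pi_k=\hat\pi_0\prod_{j=1}^k\frac{\hat\theta_j(\mathbf 1_{O_j})}{\hat\theta_{j-1}(\mathbf 1_{O_j})},
\qquad
\hat\psi(\phi)=\sum_{k=0}^K\frac{\hat\theta_k(\phi\mathbf 1_{R_k})}{\hat\pi_k}. \tag{4}
$$
Here $\hat\psi(\phi)$ estimates $\int_0^1\phi p$.

For $t\in[0,1]$ and $0<h\le1$, choose an interval of length $h$ in $[0,1]$ that contains $t$, and call its midpoint $t_h$. Define the local linear kernel $\kappa_{h,t}(u)=h^{-1}\{1+12(t-t_h)(u-t_h)/h^2\}$ on this interval, and zero elsewhere. It integrates to one and has first moment $t$. Since $p(0)=1$, the product in (4) can be started from
$$
\hat\pi_0=\hat\theta_0(\kappa_{h_0,0}),\qquad h_0=\min\{v,(v/n)^{1/5}\}. \tag{5}
$$
The proposed estimators are
$$
\hat\mu=\hat\psi(\mathbf 1_{[0,1]}),\qquad \hat p(t)=\hat\psi(\kappa_{h,t}),\quad h=n^{-1/5},
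$$
both clipped to $[0,1]$. They are set to zero if some $\hat\pi_k$ is undefined or not positive. Positive visits are never used.

### 2.4 Proposed estimators with supplemental data

Incident cases are pooled with prevalent cases in $\hat S$. They also have a second use. An incident case is event-free at entry, so a missed baseline visit cannot be due to the event. When $m\ge(n/v)^{4/5}$, we replace (5) by the proportion of incident cases seen at time zero.

## 3 Identification and Large Sample Properties

Let $\mathcal S$ be the support of the routine schedule: the closed set of points all of whose neighborhoods meet $\mathcal V$ with positive probability. Define
$$
\mathcal W=\bigcup_{s\in\mathcal V}(s,s+v),\qquad
\mathcal V^\circ=\mathcal V\cap[0,T),\qquad
T^\circ=\min(T,\,v+\max\mathcal V^\circ),
$$
with $T^\circ=0$ if $\mathcal V^\circ$ is empty. The pair $(\mathcal V^\circ,T^\circ)$ is what an incident study would record if every negative visit were followed by $v$ time units of continuous monitoring. The actual study has no such monitoring, yet it determines the law of this pair.

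**Theorem 1.** *Assume (A1) in the appendix, and let visits after the event be arbitrary.*

*(a) Whatever the dependence between $\mathcal V$ and $(T,D)$, the prevalent cohort identifies the law of $(\mathcal V^\circ,T^\circ)$. It also identifies*
$$
F^\circ(t)=P(T\le t,\,T\in\mathcal W),\qquad y(t)=P(T\ge t,\,t\in\mathcal W),
$$
*and hence the bounds $P(T^\circ>t)\le p(t)\le1-F^\circ(t)$.*

*(b) The EFS curve is identified on $[0,1]$ by*
$$
p(t)=\exp\Big\{-\int_0^t\frac{dF^\circ(u)}{y(u)}\Big\} \tag{6}
$$
*under either of the following conditions:*

- *(V1) $\mathcal V$ is independent of $T$, and $[0,1]\subset\mathcal S+[0,v]$.*
- *(V2) $(0,1]\subset\mathcal W$ almost surely, with any dependence between $\mathcal V$ and $(T,D)$.*

*(c) Even when $\mathcal V$ is independent of $(T,D)$, the curve is not identified in any of these situations:*

- *(i) $\mathcal S+[0,v]$ does not cover $[0,1]$;*
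- *(ii) only incident and death-only data are available;*
- *(iii) enrollment requires $T>L^0$ in place of $D>L^0$;*
- *(iv) the law of $\mathcal V$ may depend arbitrarily on $L^0$.*

The covering condition in (V1) says only that visits can occur near every time of interest. It is needed under fully independent visits as well. It can hold for arbitrarily small $v$, so identification extends well beyond the longest truncation time.

For estimation, put
$$
r=\frac1{v\sqrt n},\qquad \alpha=\min\{m^{-1/2},(v/n)^{2/5}\},
$$
where $0^{-1/2}=\infty$. Let $\mathcal P$ contain all laws, with all mechanisms for visits after the event, that satisfy (A1) to (A4) for given $v$, windows and constant $\Gamma$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\Gamma$.

**Theorem 2.** *Let $n\ge1$ and $m\ge0$.*

*(a) For $0<v\le1$ and $t\in[0,1]$,*
$$
\sup_{\mathcal P}E|\hat\mu-\mu|\lesssim\min(1,\,r+\alpha),\qquad
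\sup_{\mathcal P}E|\hat p(t)-p(t)|\lesssim\min(1,\,r+n^{-2/5}).
$$

*(b) Take the standard windows, $0<v\le1/4$, $t\in[1/2,1]$, and $\Gamma$ larger than an absolute constant. Then*
$$
\inf_{\check\mu}\sup_{\mathcal P}E|\check\mu-\mu|\gtrsim\min(1,\,r+\alpha),\qquad
\inf_{\check p}\sup_{\mathcal P}E|\check p-p(t)|\gtrsim\min(1,\,r+n^{-2/5}).
$$
*The infima are over all estimators. These may use the positive visits and any number of death-only cases.*

Theorem 2 determines, up to constants, what each cohort contributes.

- Uniformly consistent estimation is possible exactly when $v\sqrt n\to\infty$, however many incident cases there are.
- When $v\gtrsim n^{-1/10}$, the curve is estimated at rate $n^{-2/5}$. This is the rate that the kernel estimator of Lu et al. attains under independent visits.
- For fixed $v$, the EF-RMST has rate $n^{-2/5}$ without incident cases. It has rate $n^{-1/2}$ exactly when $m$ is at least of order $n$.
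- Death-only cases improve neither rate.

To state the limit law, let $c_k=\int_{b_k}^1p\big/\int_{O_k}p$ for $1\le k\le K$. Define
$$
\phi_k^*=\mathbf 1_{R_k}-c_k\mathbf 1_{O_k}+c_{k+1}\mathbf 1_{O_{k+1}},\qquad
G(l)=\sum_{k=0}^K\frac{Z_k(\phi_k^*,l)}{\pi_k},\qquad \bar G(l)=EG(l),
$$
omitting the terms in $c_0$ and $c_{K+1}$. Let $f$ be the density of $L$ and $\Lambda_D$ the cumulative hazard of death. Let $Y_D(u)$ count the prevalent and incident cases with $L_i<u\le X_i$. The death martingale is
$$
M_i^D(u)=\Delta_i\mathbf 1\{X_i\le u\}-\int_0^u\mathbf 1\{L_i<s\le X_i\}\,d\Lambda_D(s).
$$

**Theorem 3.** *Fix $v$, the windows and a law satisfying (A1) to (A3), with $\mu<1$. Suppose $m/n\to\eta\in(0,\infty)$, and put $y_D(u)=\lim EY_D(u)/n$. Then*
$$
n^{1/2}(\hat\mu-\mu)=n^{-1/2}\Big(\sum_{i\ \mathrm{prevalent}}\Psi_i^P+\sum_{i\ \mathrm{incident}}\Psi_i^I\Big)+o_p(1),
$$
*where*
$$
\Psi_i^P=\frac{S(L_i)G_i(L_i)-\bar G(L_i)}{f(L_i)}-\Psi_i^D,\qquad
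\Psi_i^I=-\frac{\mu(A_{i0}-\pi_0)}{\eta\pi_0}-\Psi_i^D,
$$
$$
\Psi_i^D=\int_0^v\frac{\int_u^v\bar G(l)\,dl}{y_D(u)}\,dM_i^D(u).
$$
*Hence $n^{1/2}(\hat\mu-\mu)$ converges in distribution to $N\big(0,\,E\{(\Psi^P)^2\}+\eta E\{(\Psi^I)^2\}\big)$.*

The proofs are in Appendix B.

## 4 Numerical Illustration

The following are population calculations for the simulation model of Lu et al. Its daily rates are $0.0008$ for the nonfatal event, $0.0002$ for death before it and $0.0016$ for death after it. Truncation times extend to four years, and follow-up lasts six years. At three years, $p=0.3345$ and $S=0.5494$.

Suppose visits are Poisson with rate one per year before the event and $q$ per year after it. The kernel estimator of Lu et al. then targets $Sp/\{p+q(S-p)\}$, while (V1) holds for every $q$.

| Visit rate $q$ after the event | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Target of the kernel estimator | 0.55 | 0.42 | 0.33 | 0.24 | 0.15 |
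| Formula (6) | 0.33 | 0.33 | 0.33 | 0.33 | 0.33 |

The bounds in Theorem 1(a) can be narrow even when (V1) and (V2) both fail. Add a routine baseline visit for everyone, and give each person a routine Poisson rate $\lambda\ge1$ per year that depends arbitrarily on $(T,D)$. At five years, the width of the bounds is at most the probability that some routine visit in the first year is followed by a four-year gap. This is at most $E\{(1+\lambda)e^{-4\lambda}\}\le2e^{-4}<0.04$.

## 5 Discussion

With independent visits, left truncation is a bias to be corrected, and Lu et al. found incident cases to be the most valuable addition to a study. With event-driven visits, variation in the truncation time is what identifies EFS, and incident cases serve to calibrate baseline attendance. A design consequence is that people who have already had the nonfatal event should stay on the study roster and be followed for death, even if they will never attend.

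Assumption (1) is the price of these results. It allows unmeasured frailty to drive routine visits under (V2), and it allows any response to the event itself. It excludes routine schedules tied to time since the index event, and visits prompted by symptoms that precede the event. Theorem 1(c) shows that some such restriction is unavoidable. The model is partly testable, because the ratio of the integrals in (3) for two adjacent windows must be the same for every nonnegative $\phi$ on their overlap. We have also assumed that assessments are accurate.

Theorems 2 and 3 require a baseline visit with positive probability, whereas Theorem 1 does not. The rates are optimal, but we do not claim that the variance in Theorem 3 is the smallest possible, and we have not studied finite-sample performance. Efficient weighting of the overlaps and regression models are natural next steps.

## Appendix

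### A Regularity Conditions

Let $\Gamma\ge1$ be a constant.

**(A1)** Assumption (1) holds, $C_{res}$ is independent of $D$, and $P(C_{res}>0)>0$. The support of $L^0$ is $[0,v]$. The functions $p$ and $S$ are continuous, with $p(0)=1$ and $p(1)>0$.

**(A2)** The density of $L$ satisfies $1/(\Gamma v)\le f\le\Gamma/v$ on $[0,v]$. On that interval, $D$ has a hazard bounded by $\Gamma$. Also, $P(C_{res}\ge v/\Gamma)\ge1/\Gamma$ and $p(1+v)\ge1/\Gamma$.

**(A3)** Each $A_k$ is independent of $T$. Moreover, $K\le\Gamma/v$, $|O_k|\ge v/\Gamma$, $\pi_0\ge1/\Gamma$, $\pi_k\ge v/\Gamma$, and $E(A_jA_k)\le\Gamma\pi_j\pi_k$ for $j\ne k$.

**(A4)** $p$ is twice differentiable on $[0,1]$, with $|p''|\le\Gamma$.

For a fixed design, the inequalities in (A3) hold for some $\Gamma$ as soon as every $\pi_k$ is positive. Two cases are of particular interest.

- Suppose $\mathcal V$ is independent of $T$, $P(0\in\mathcal V)>0$, and $(0,1]\subset\mathcal S+(0,v)$. By compactness, there are points $0=s_0<\dots<s_K<1$ of $\mathcal S$ with spacings below $v$ and $s_K+v>1$. Small neighborhoods of $s_1,\dots,s_K$ serve as windows.
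- Suppose $\mathcal V$ always contains zero and meets every closed subinterval of $[0,1]$ of some length $\gamma<v$. For large $K$, take $a_k=k(1-\gamma)/K$ and $b_k=a_k+\gamma$ for $k\ge1$. Then $A_k\equiv1$, so (A3) holds under any dependence between visits and disease.

### B Proofs of Theorems 1, 2 and 3

#### B.1 Proof of Theorem 1

*Part (a).* By (A1), $P(L<u\le X)>0$ for $0<u\le v$, and
$$
P(X\in du,\Delta=1)=P(L<u\le X)\,d\Lambda_D(u).
$$
Thus $S$ is identified on $[0,v]$.

Let $U_1<U_2<\cdots$ be the points of $\mathcal V$, with $U_j=\infty$ if there are fewer than $j$, and write $U_{1:j}=(U_1,\dots,U_j)$. Fix a Borel set $H\subset\mathbb R^j$. Given $L=l$, the event $\{U_{1:j}\in H,\,T-U_j>l\}$ is observable: it says that there are at least $j$ negative visits and that the first $j$ lie in $H$. By (2),
$$
P(U_{1:j}\in H,\ T-U_j>l)
$$
is identified for almost every $l$ under the law of $L$. Such values are dense in $[0,v]$, and the display is right-continuous in $l$, so it is identified for all $l\in[0,v)$. This determines the subprobability law $\nu_j$ of $(U_{1:j},\,T\wedge(U_j+v))$ on $\{U_j<T\}$.

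On $\{U_{j+1}<T\}$, this vector is a function of $(U_{1:j+1},\,T\wedge(U_{j+1}+v))$. Subtracting the corresponding image of $\nu_{j+1}$ from $\nu_j$ gives its law on $\{U_j<T\le U_{j+1}\}$, where it equals $(\mathcal V^\circ,T^\circ)$. The mass left after summing over $j\ge1$ belongs to $(\emptyset,0)$. Hence the law of $(\mathcal V^\circ,T^\circ)$ is identified.

Now $T\in\mathcal W$ if and only if $\mathcal V^\circ\ne\emptyset$ and $T^\circ<v+\max\mathcal V^\circ$, and in that case $T=T^\circ$. Also,
$$
\{T\ge t,\ t\in\mathcal W\}=\{T^\circ\ge t,\ t\in\mathcal V^\circ+(0,v)\}.
$$
So $F^\circ$ and $y$ are identified. The bounds follow from $T^\circ\le T$ and $F^\circ\le1-p$.

*Part (b).* Let $w(t)=P(t\in\mathcal W)$. Under either condition, $dF^\circ=-w\,dp$ and $y=wp$ on $(0,1]$. Under (V2), $w=1$ there.

Under (V1), $w>0$ on $(s,s+v)$ for every $s\in\mathcal S$. By the covering condition, each zero of $w$ in $[0,1]$ is an endpoint of such an interval. These intervals have length $v$ and contain no zeros, so there are finitely many zeros in $[0,1]$. As $p$ is continuous, they carry no mass. In both cases $\int_0^tdF^\circ/y=-\log p(t)$.

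*Part (c).* Start from a law satisfying (A1) in which $T$ is exponential and $(\mathcal V,C_{res})$ is independent of $(T,D)$. In all the laws below, nobody is seen after the event, and $(D,C_{res})$ is unchanged.

For (i), the set $\mathcal S+[0,v]$ is closed, so it misses an open subinterval of $(0,1)$. Let $g$ be an increasing homeomorphism of $[0,\infty)$ with $g(t)<t$ on that interval and $g(t)=t$ elsewhere. Replacing $T$ by $g(T)$ changes $p$, but changes nobody's status at any time in $L+\mathcal V$.

For the other cases, let $U$ be an independent unit exponential variable. The two pairs of event-free time and schedule
$$
(T\wedge U,\ \mathcal V)\qquad\text{and}\qquad\big(T,\ \mathcal V\cap[0,U-L^0)\big)
$$
produce identical data. Their EFS curves are $e^{-t}p(t)$ and $p(t)$, and their schedules have the same support. This proves (iv).

Next replace the second schedule by $\mathcal V\cap[0,U)$, so that both laws satisfy (A1). The data still agree when $L=0$, and death-only data always agree. This proves (ii).

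Finally, given $T\wedge U>l$, the variable $U-l$ is again an independent unit exponential. Under event-free enrollment, these last two laws therefore give the same distribution of the data at every entry time $l$. Reweighting the law of $L^0$ in the first by $e^l$ makes the distributions of $L$ agree too. This proves (iii). ∎

#### B.2 Two lemmas

Assume (A1) to (A3). Let $\mathcal E$ be the event that every bin contains at least $n/(2\Gamma B)$ entry times. Chernoff's bound gives
$$
P(\mathcal E^c)\le Be^{-n/(8\Gamma B)}\lesssim n^{-1}.
$$
On $\mathcal E$, no bin is empty and $\omega_i\le2\Gamma v/n$.

Let $\tilde\theta_k$ be $\hat\theta_k$ with $S$ in place of $\hat S$, and put $e_k(\phi)=\tilde\theta_k(\phi)/\pi_k-\int\phi p$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for Lebesgue norms, and $\|\cdot\|_{TV}$ for total variation on $\mathbb R$.

**Lemma 1.** *Let $\phi_k\ge0$ have bounded variation and vanish outside $J_k$, for $k=0,\dots,K$. Then*
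$$
E\Big[\mathbf 1_{\mathcal E}\max_k\Big|\sum_{j\le k}e_j(\phi_j)\Big|\Big]
\lesssim\Big(\frac1n\sum_k\|\phi_k\|_2^2\Big)^{1/2}+\frac vB\sum_k\|\phi_k\|_{TV}, \tag{7}
$$
$$
E\big[\mathbf 1_{\mathcal E}\,e_k(\phi_k)^2\big]
\lesssim\frac{v\|\phi_k\|_2^2}{n\pi_k}+\Big(\frac vB\|\phi_k\|_{TV}\Big)^2. \tag{8}
$$

*Proof.* Put $H_k(l)=\sum_{j\le k}Z_j(\phi_j,l)/\pi_j$ and $\bar H_k(l)=EH_k(l)$. Let $x_{ik}=\omega_iS(L_i)H_{ik}(L_i)$. Given the entry times, the vectors $(x_{ik})_k$ are independent across $i$, and by (2) their means are $\omega_i\bar H_k(L_i)$.

*Conditional bias.* The function $Z_j(\phi_j,\cdot)$ has variation at most $2A_j\|\phi_j\|_{TV}$. So $\bar H_k$ has variation at most $2\sum_j\|\phi_j\|_{TV}$. On $\mathcal E$, the weights in each bin sum to the bin length. With (3), this gives
$$
\Big|\sum_i\omega_i\bar H_k(L_i)-\sum_{j\le k}\int\phi_jp\Big|\le\frac{2v}B\sum_j\|\phi_j\|_{TV}. \tag{9}
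$$

*Second moment.* Use (2), the bounds on $\omega_i$ and $f$, and then Minkowski's inequality:
$$
E\Big[\mathbf 1_{\mathcal E}\sum_ix_{iK}^2\Big]
\lesssim\frac vn\,E\int_0^vH_K(l)^2dl
\le\frac vn\,E\Big(\sum_j\frac{A_j\|\phi_j\|_2}{\pi_j}\Big)^2. \tag{10}
$$
When only one $\phi_j$ is nonzero, (9) and (10) give (8). In general, (A3) bounds the last expectation in (10) by
$$
\sum_j\frac{\|\phi_j\|_2^2}{\pi_j}+\Gamma\Big(\sum_j\|\phi_j\|_2\Big)^2\lesssim\frac1v\sum_j\|\phi_j\|_2^2. \tag{11}
$$

*Maximum.* Let $g_i$ be independent standard normal variables, independent of the data. Put $\Xi_k=\sum_ig_ix_{ik}$ and $t_k=\sum_ix_{ik}^2$, with $\Xi_{-1}=t_{-1}=0$. For $j\le k$ we have $0\le x_{ij}\le x_{ik}$, so
$$
E_g(\Xi_k-\Xi_j)^2\le t_k-t_j.
$$
The Sudakov–Fernique inequality compares $\Xi$ with Brownian motion at the times $t_k$. Together with symmetry, it gives $E_g\max_k|\Xi_k|\lesssim t_K^{1/2}$. Gaussian symmetrization, conditional on the entry times, then yields
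$$
E\Big[\mathbf 1_{\mathcal E}\max_k\Big|\sum_i\{x_{ik}-\omega_i\bar H_k(L_i)\}\Big|\Big]\lesssim\{E(\mathbf 1_{\mathcal E}t_K)\}^{1/2}.
$$
Both tools are in Ledoux and Talagrand (1991). Combining this with (9) to (11) proves (7). ∎

The next lemma does not require a large risk set near time zero, so it covers purely prevalent cohorts.

**Lemma 2.** *Let $\zeta=\sup_{l\le v}|\hat S(l)/S(l)-1|$. Then $E\zeta\lesssim v(r+\alpha)$.*

*Proof.* By (A2), $EY_D(u)\gtrsim nu/v+m\mathbf 1\{u\le v/\Gamma\}$ for $0<u\le v$. With $\ell=1+\log\{1+n/(m+1)\}$, it follows that
$$
\int_0^v\frac{du}{1+EY_D(u)}\lesssim\frac{v\ell}n. \tag{12}
$$
A sum $Y$ of independent indicators satisfies $P(Y=0)\le e^{-EY}$ and
$$
E\frac1{1+Y}=\int_0^1E(x^Y)\,dx\le\int_0^1e^{-(1-x)EY}dx.
$$
So both $P(Y=0)$ and $E(\mathbf 1\{Y>0\}/Y)$ are $\lesssim1/(1+EY)$.

Let $S^*(l)=\exp(-\int_0^l\mathbf 1\{Y_D>0\}\,d\Lambda_D)$. In the filtration of entries, deaths and censorings, $\hat S/S^*-1$ is a martingale with predictable variation
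$$
\int_0^{l}\Big\{\frac{\hat S(u-)}{S^*(u)}\Big\}^2\frac{\mathbf 1\{Y_D(u)>0\}}{Y_D(u)}\,d\Lambda_D(u)
$$
(Andersen et al., 1993, Section IV.3). The bounded hazard gives $S^*\ge e^{-\Gamma}$ and $0\le S^*/S-1\lesssim\int_0^v\mathbf 1\{Y_D=0\}\,du$. Doob's inequality and (12) now give $E\zeta\lesssim(v\ell/n)^{1/2}$.

It remains to show that $\{\ell/(vn)\}^{1/2}\lesssim r+\alpha$. If $v\ell\le1$, the left side is at most $r$. If $v\ell>1$, it is at most $\ell/\sqrt n$, which we bound in two ways. First, $\log(1+x)\le\sqrt x$ gives $\ell/\sqrt n\le r+m^{-1/2}$. Second, $\ell^{7/5}\lesssim n^{1/10}$ gives $\ell/\sqrt n\lesssim(n\ell)^{-2/5}\le(v/n)^{2/5}$. ∎

#### B.3 Proof of Theorem 2(a)

Put $\rho=r+\alpha$. Because the estimators are clipped, we may assume $\rho\le1$. Since $n^{-1/2}\le r$, the event $\mathcal E^c$ contributes $\lesssim\rho$ to every bounded loss. We repeatedly use
$$
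|\hat\theta_k(\phi)-\tilde\theta_k(\phi)|\le\zeta\,\tilde\theta_k(\phi)\qquad(\phi\ge0). \tag{13}
$$
The kernel satisfies $\|\kappa_{h,t}\|_1\lesssim1$, $\|\kappa_{h,t}\|_2^2\lesssim1/h$ and $\|\kappa_{h,t}\|_{TV}\lesssim1/h$. The same bounds hold for its positive and negative parts. By (A4), $|\int\kappa_{h,t}\,p-p(t)|\lesssim h^2$.

*Step 1: baseline attendance.* Let $\xi_0=|\hat\pi_0/\pi_0-1|$. If $m\ge(n/v)^{4/5}$, then $\hat\pi_0$ is a binomial proportion and $E\xi_0\lesssim m^{-1/2}=\alpha$.

Otherwise $\alpha=(v/n)^{2/5}$. Apply (8) and (13) to the two parts of $\kappa_{h_0,0}$, and use $p(0)=1$ and $\pi_0\ge1/\Gamma$:
$$
E\{\mathbf 1_{\mathcal E}(1\wedge\xi_0)\}\lesssim\Big(\frac v{nh_0}\Big)^{1/2}+\frac v{Bh_0}+h_0^2+E\zeta.
$$
The first term equals $\max(n^{-1/2},\alpha)$. The second is at most $n^{1/5}/B\le n^{-1/2}$, and the third is at most $\alpha$. In both cases, $E(1\wedge\xi_0)\lesssim\rho$.

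*Step 2: the product over windows.* For $1\le j\le K$, let $\chi_j=\mathbf 1_{O_j}/\int_{O_j}p$, $\epsilon_j=e_j(\chi_j)$ and $\epsilon_j'=e_{j-1}(\chi_j)$. Then
$$
\frac{\tilde\theta_j(\mathbf 1_{O_j})}{\tilde\theta_{j-1}(\mathbf 1_{O_j})}=\frac{\pi_j}{\pi_{j-1}}\cdot\frac{1+\epsilon_j}{1+\epsilon_j'}.
$$
Define
$$
Q_1=\max_k\Big|\sum_{j\le k}\epsilon_j\Big|+\max_k\Big|\sum_{j\le k}\epsilon_j'\Big|,\qquad
Q_2=\sum_j\{\epsilon_j^2+(\epsilon_j')^2\}.
$$
Conditions (A2) and (A3) give $\|\chi_j\|_2^2\lesssim1/v$, $\|\chi_j\|_{TV}\lesssim1/v$ and $K\lesssim1/v$. By Lemma 1,
$$
E(\mathbf 1_{\mathcal E}Q_1)\lesssim r+\frac1{vB}\lesssim r,\qquad
E(\mathbf 1_{\mathcal E}Q_2)\lesssim\frac1v\Big(\frac1{nv}+\frac1{B^2}\Big)\lesssim r^2.
$$
By Markov's inequality, the event $\mathcal E\cap\{\zeta\le\frac12,\ \xi_0\le\frac12,\ Q_2\le\frac14\}$ fails with probability $\lesssim\rho$. On this event, all $\hat\pi_k$ are positive. Using (13) and $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, we get
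$$
\max_k|\log(\hat\pi_k/\pi_k)|\le2\xi_0+Q_1+Q_2+4K\zeta.
$$
Lemma 2 gives $E(K\zeta)\lesssim\rho$. Therefore
$$
\xi=\max_k\sup_{l\le v}\Big|\frac{\hat S(l)\,\pi_k}{S(l)\,\hat\pi_k}-1\Big|
\quad\text{satisfies}\quad E(1\wedge\xi)\lesssim\rho,
$$
where $\xi=\infty$ if some $\hat\pi_k$ is undefined or not positive.

*Step 3: the target.* Let $\phi\ge0$ vanish outside $[0,1]$, and put $e(\phi)=\sum_ke_k(\phi\mathbf 1_{R_k})$. When $\xi<1$, $\hat\psi(\phi)$ is within relative error $\xi$ of $\int\phi p+e(\phi)$. Hence, in all cases,
$$
1\wedge\Big|\hat\psi(\phi)-\int\phi p\Big|\le2|e(\phi)|+(1+\|\phi\|_1)(1\wedge\xi).
$$
Since $\sum_k\|\phi\mathbf 1_{R_k}\|_{TV}\lesssim\|\phi\|_{TV}/v$, inequality (7) gives
$$
E\Big(1\wedge\Big|\hat\psi(\phi)-\int\phi p\Big|\Big)\lesssim\frac{\|\phi\|_2}{\sqrt n}+\frac{\|\phi\|_{TV}}B+(1+\|\phi\|_1)\rho.
$$
Taking $\phi=\mathbf 1_{[0,1]}$ proves the bound for $\hat\mu$. Taking the two parts of $\kappa_{h,t}$ with $h=n^{-1/5}$, and adding the smoothing bias, gives $E|\hat p(t)-p(t)|\lesssim n^{-2/5}+\rho$. As $\alpha\le n^{-2/5}$, the proof is complete. ∎

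#### B.4 Proof of Theorem 2(b)

Let $L^0$ be uniform on $[0,v]$, $C_{res}=2$, and $D-3$ unit exponential. Take $L^0$, $D$, $T\le3$ and $\mathcal V$ mutually independent, and let nobody be seen after the event. The death data then have one fixed law and carry no information about $p$.

The schedule is empty with probability $1-\pi$. It equals $\{0,s\}$ with density $\pi\lambda(s)$ for $0<s\le2$, and it equals $\{0\}$ otherwise. Given $L=l$, the set $\mathcal N$ is therefore

- empty with probability $1-\pi p(l)$;
- equal to $\{0,s\}$ with density $\pi\lambda(s)p(l+s)$;
- equal to $\{0\}$ with the remaining probability.

The base law has $p_0(u)=1-u/3$ on $[0,3]$, $\pi=1/2$ and $\lambda=1/4$. The two probabilities and the density above are then bounded below by an absolute constant for $0\le l\le1/4$. Suppose an alternative multiplies $\pi p(l)$ by $e^x$ and $\pi\lambda(s)p(l+s)$ by $e^{z(s)}$, with $|x|,|z|\le1$. Its conditional chi-squared divergence from the base law is then
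$$
\lesssim x^2+\int_0^2z(s)^2\,ds. \tag{14}
$$

Fix smooth functions $g_0,g_1$ with values in $[0,1]$. Let $g_0(0)=1$ and $g_0=0$ outside $(-\frac14,\frac14)$. Let $g_1=0$ on $[0,\frac14]$ and $g_1=1$ on $[\frac12,\infty)$. Let $\varepsilon>0$ be a small absolute constant. Each of the three alternatives has $p=p_0e^g$.

*Alternative 1.* Take $g=\varepsilon(1\wedge r)g_1$, $\lambda=e^{-g}/4$ and $\pi=1/2$. Then $x=0$ and $z(s)=g(l+s)-g(s)$. The divergence is zero for an incident case. For a prevalent case it is $\lesssim\varepsilon^2r^2v^2=\varepsilon^2/n$. Both $\mu$ and $p(t)$ increase by $\gtrsim\varepsilon(1\wedge r)$.

*Alternative 2.* With $h=n^{-1/5}$, take $g(u)=\varepsilon h^2g_0\{(u-t)/h\}$, $\lambda=e^{-g}/4$ and $\pi=1/2$. Again $x=0$ and $z(s)=g(l+s)-g(s)$. The divergence is zero for an incident case, and $\lesssim\varepsilon^2h^5=\varepsilon^2/n$ for a prevalent case. The value $p(t)$ increases by $\gtrsim\varepsilon n^{-2/5}$.

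*Alternative 3.* With $h=\alpha^{1/2}$, take $g(u)=\varepsilon\alpha\{1-g_0(u/h)\}$, $\lambda=1/4$ and $\pi=e^{-\varepsilon\alpha}/2$. Then
$$
x=-\varepsilon\alpha\,g_0(l/h),\qquad z(s)=-\varepsilon\alpha\,g_0\{(l+s)/h\},
$$
and both vanish for $l\ge h$. The divergences of all cases sum to $\lesssim\varepsilon^2\alpha^2(m+nh/v)\le2\varepsilon^2$. The mean $\mu$ increases by $\gtrsim\varepsilon\alpha$.

All four laws belong to $\mathcal P$ when $\Gamma$ exceeds an absolute constant. Indeed, $g(0)=0$, and $g$, $g'$ and $g''$ are bounded by an absolute multiple of $\varepsilon$. So $p$ is a survival function satisfying (A4), and (A1) and (A2) are immediate. For (A3), we have $A_0=A_1$ with mean at least $1/4$. For $k\ge2$, $\pi_k$ is at least an absolute multiple of $v$, and almost surely at most one of these $A_k$ is nonzero.

Kullback–Leibler divergence is additive over cases and is bounded by chi-squared divergence. For small $\varepsilon$, Pinsker's inequality thus puts the law of the whole sample under each alternative within total variation distance $1/2$ of the base law. By Le Cam's two-point bound (Tsybakov, 2009, Chapter 2), the minimax absolute error is at least a constant times the change in the target. Alternatives 1 and 3 give the bound for $\mu$. Alternatives 1 and 2 give the bound for $p(t)$. ∎

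#### B.5 Proof of Theorem 3

Fix $k$, and let $\phi$ be the indicator of a subinterval of $J_k$. Write $Z_i=Z_{ik}(\phi,L_i)$ and $\bar Z(l)=EZ_k(\phi,l)$. By (9),
$$
\hat\theta_k(\phi)-\pi_k\int\phi p
=\sum_i\omega_i\{S(L_i)Z_i-\bar Z(L_i)\}+\int\Big(\frac{\hat S}S-1\Big)d\sigma_n+O_p(B^{-1}), \tag{15}
$$
where $\sigma_n$ puts mass $\omega_iS(L_i)Z_i$ at $L_i$. The remainder is $o_p(n^{-1/2})$.

Let $f_B$ be the bin average of $f$. Chernoff's bound gives $\max_i|n\omega_if_B(L_i)-1|\to0$ in probability. Also, $f_B\to f$ in $L^2$, and both are bounded above and away from zero. Hence
$$
n^{-1}\sum_i\{n\omega_i-1/f(L_i)\}^2=o_p(1).
$$
Given the entry times, the variables $S(L_i)Z_i-\bar Z(L_i)$ are independent, bounded and centered. Replacing $\omega_i$ by $1/\{nf(L_i)\}$ in the first sum of (15) therefore changes it by $o_p(n^{-1/2})$.

Since $\eta>0$, $y_D$ is bounded away from zero on $(0,v]$. The standard product-limit expansion (Andersen et al., 1993, Section IV.3) gives
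$$
n^{1/2}\Big\{\frac{\hat S(l)}{S(l)}-1\Big\}=-n^{-1/2}\sum_{\text{all }i}\int_0^l\frac{dM_i^D}{y_D}+o_p(1)
$$
uniformly on $[0,v]$, with a continuous Gaussian limit.

The measures $\sigma_n$ have mass at most $v$. By the bias and variance calculations in Lemma 1, the mass they give to any fixed interval converges in probability to the integral of $\bar Z$ over it. The process above is asymptotically equicontinuous, so it can be approximated uniformly by step functions on a fixed fine grid. We may therefore replace $d\sigma_n$ by $\bar Z(l)\,dl$ in (15), with error $o_p(n^{-1/2})$. Fubini's theorem gives
$$
\hat\theta_k(\phi)-\pi_k\int\phi p
=\frac1n\sum_{i\ \mathrm{prevalent}}\frac{S(L_i)Z_i-\bar Z(L_i)}{f(L_i)}
-\frac1n\sum_{\text{all }i}\int_0^v\frac{\int_u^v\bar Z}{y_D(u)}\,dM_i^D(u)+o_p(n^{-1/2}). \tag{16}
$$

For large $n$, $\hat\pi_0$ is the incident proportion. The estimator (4) is a smooth function of $\hat\pi_0$ and finitely many statistics of the form (16). Clipping is asymptotically inactive because $0<\mu<1$. Using $\sum_{k\ge j}\int_{R_k}p=\int_{b_j}^1p$, the delta method gives
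$$
\hat\mu-\mu=\sum_{k=0}^K\Big\{\frac{\hat\theta_k(\phi_k^*)}{\pi_k}-\int\phi_k^*p\Big\}-\mu\Big(\frac{\hat\pi_0}{\pi_0}-1\Big)+o_p(n^{-1/2}).
$$
Substituting (16) yields the stated expansion. Its summands are centered and bounded, and they are independent and identically distributed within each of two independent cohorts. The central limit theorem completes the proof. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Cook, R. J. and Lawless, J. F. (2021). Independence conditions and the analysis of life history studies with intermittent observation. *Biostatistics* 22, 455–481.

Cormack, R. M. (1964). Estimates of survival from the sighting of marked animals. *Biometrika* 51, 429–438.

d'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154, 1–15.

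Eaton, A., Sun, Y., Neaton, J. and Luo, X. (2022). Nonparametric estimation in an illness-death model with component-wise censoring. *Biometrics* 78, 1168–1180.

Elkan, C. and Noto, K. (2008). Learning classifiers from only positive and unlabeled data. *Proceedings of KDD*, 213–220.

Finkelstein, D. M., Goggins, W. B. and Schoenfeld, D. A. (2002). Analysis of failure time data with dependent interval censoring. *Biometrics* 58, 298–304.

Lange, J. M., Hubbard, R. A., Inoue, L. Y. T. and Minin, V. N. (2015). A joint model for multistate disease processes and random informative observation times, with applications to electronic medical records data. *Biometrics* 71, 90–101.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *Journal of Econometrics* 97, 145–177.

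Lin, H., Scharfstein, D. O. and Rosenheck, R. A. (2004). Analysis of longitudinal data with irregular, outcome-dependent follow-up. *Journal of the Royal Statistical Society B* 66, 791–813.

Lu, H., Luo, X., Sun, Y., Wang, W., Mosley, T., Palta, P., Soliman, E. Z., Chen, L. Y. and Eaton, A. (2026). Nonparametric estimation of event-free survival for data with left-truncated death and intermittently assessed nonfatal events. arXiv:2609.12082.

Smith, B. B., Gao, Y., Yang, S., Varadhan, R., Apter, A. J. and Scharfstein, D. O. (2022). Semi-parametric sensitivity analysis for trials with irregular and informative assessment times. arXiv:2204.11979.

Sun, Y., Huang, C.-Y. and Wang, M.-C. (2017). Nonparametric benefit–risk assessment using marker process in the presence of a terminal event. *Journal of the American Statistical Association* 112, 826–836.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

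Vardi, Y. (1985). Empirical distributions in selection bias models. *Annals of Statistics* 13, 178–203.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica* 24, 1097–1116.
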